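# Patrolling Curved Regions with a Bit of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Amir, Rabinovich and Bruckstein showed that an agent with 1 bit of memory can patrol every rectangular grid, and asked how much memory other structured subgraphs of $\mathbb Z^d$ require. We show that neither straight walls nor simple topology are needed for this phenomenon. Let $\Omega\subset\mathbb R^d$ be a bounded connected domain with smooth boundary, and consider the lattice points inside a scaled copy of $\Omega$. We construct a deterministic algorithm with 1 bit of memory and constant sensing range that patrols all sufficiently large copies, from any initial position and memory state. The construction applies to every smooth planar domain. In each dimension $d\ge3$ it applies to every domain with real-analytic boundary, and to an open dense set of smooth domains. The algorithm and its sensing range depend on $\Omega$, but not on the scale. With 0 bits, the sensing range must grow linearly with the scale, so the space complexity of patrolling these shapes with constant sensing range is exactly 1 bit.

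## 1 Introduction

An agent *patrols* a graph if it keeps visiting all of its vertices. How much memory does this take? For subgraphs of $\mathbb Z^d$, two very different answers are known. Rectangular grids can be patrolled with a single bit [3]. General mazes cannot be searched by any one finite automaton, even in the plane [8], and in three dimensions a finite team of automata does not help [6]. Amir, Rabinovich and Bruckstein [3] attribute the gap to the regularity of grids, and propose determining the space complexity of broader structured families.

We study the family that arises when a physical environment is discretized. Fix a shape $\Omega$, which may have any number of pockets, tunnels and cavities, and let the lattice become finer. Can one algorithm patrol all the resulting graphs, and with how many bits?

Fixing the shape does not make this a finite problem. The agent cannot count the steps between two features. A curved wall has no corners to serve as landmarks, and its lattice patterns recur in many places. A 1-bit agent also spends its bit on moving back and forth through the interior, so it forgets everything else whenever it leaves the wall. General exploration algorithms use a number of bits logarithmic in the number of vertices [5, 15], and we know of no earlier constant bound for such shapes in dimension three or more. We prove the following.

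**Theorem 1.1.** *Let $\Omega\subset\mathbb R^d$ be a bounded connected domain with smooth boundary. Suppose that one of the following holds:*

1. *$d=2$;*
2. *$d\ge3$ and $\partial\Omega$ is real-analytic;*
3. *$d\ge3$ and $\Omega$ belongs to the open dense set of smooth domains given by Proposition A.1.*

*Then there is an algorithm with 1 bit of memory and constant sensing range that patrols $\mathcal G=(\lambda\Omega+t)\cap\mathbb Z^d$ for every sufficiently large $\lambda$ and every $t\in\mathbb R^d$. From any initial position and memory state, it visits all of $\mathcal G$ within $2|\mathcal G|$ steps. No algorithm with 0 bits and constant sensing range patrols all these graphs.*

The algorithm and its sensing range are chosen for $\Omega$. This follows Appendix B of [3], which asks for the memory needed by a given environment.

The proof has two stages. We first cover the cells by closed tours that visit each cell at most twice. The tours follow the way water would drain down the walls and floors. We then join them into one tour. This requires decisions that no local rule can make, such as whether a saddle separates two basins. The agent makes them by simulating a larger automaton, whose state is encoded in the agent's position above a sloping floor. For $d\ge3$ that automaton recognizes a saddle by measuring its curvature, and we show that on an analytic boundary this measurement carries enough global information. In the plane we count turns instead.

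### Related Work

The closest work is [3], whose model we use. Besides the theorem for rectangular grids, it gives algorithms with three and four memory states for an L-shape and for a grid with a hole. One-bit agents are powerful when vertices have writable storage [10], and continuous regions can be covered by robots that leave marks [17]. Our agent cannot modify its environment. Trade-offs between visibility and memory for teams in a three-dimensional box appear in [7].

Several of our tools are borrowed. Closed walks that meet each vertex at most twice are the 2-walks of Jackson and Wormald [11]. Critical points of a height function are used for coverage planning in [2], and we join basins along the join tree of that function, as in [9]. Touring the tree of computations that lead to a halting configuration is an idea of Sipser [16]; see also [12] and the reverse search of Avis and Fukuda [4]. Making greedy choices one color class at a time is standard in distributed computing [14]. Our planar algorithm adapts the Pledge algorithm and its turning-number proof [1].

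## 2 Problem Statement

A *domain* is a bounded connected open set $\Omega\subset\mathbb R^d$, $d\ge2$, that is the interior of a compact $C^\infty$ manifold with boundary. Write $\Omega_\lambda=\lambda\Omega+t$. The vertices, or *cells*, of $\mathcal G$ are the points of $\Omega_\lambda\cap\mathbb Z^d$, and cells at distance 1 are adjacent.

An agent at $x$ with sensing range $V$ observes the set $\{x'-x: x'\in\mathcal G,\ \|x'-x\|_1\le V\}$. An algorithm maps this set and the current memory state to a unit step and a new memory state. It *patrols* $\mathcal G$ if the agent visits every cell, whatever its initial cell and memory state.

**Definition 2.1.** $\Omega$ is **patrollable with $b$ bits** if there are $V$, $\lambda_0$ and a single $b$-bit algorithm of sensing range $V$ that patrols $\mathcal G$ for all $\lambda\ge\lambda_0$ and all $t$.

Throughout, $\lambda$ is large, and *bounded* means bounded independently of $\lambda$ and $t$. *Nearby* means within bounded distance. An object is *local* if a translation-invariant rule determines it from the nearby part of $\mathcal G$. Local objects can be sensed when $V$ is a large enough constant.

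Put $m=d-1$, write points as $x=(y,x_d)$, and call $e_d$ vertical. A *tilt* is a vector $a\in\mathbb R^m$ such that $|a|\le1/(10d)$ and $1,a_1,\dots,a_m$ are linearly independent over $\mathbb Q$. It defines the height function
$$\ell(x)=x_d-a\cdot y .$$
Suppose that $\ell|_{\partial\Omega}$ is a Morse function with distinct critical values. A critical point $p$ is a *floor point* if $\Omega$ has the form $\{x_d>f(y)\}$ near $p$. Let $Q_p$ be the Hessian of $f$ there. The *type* of $p$ is the matrix $Q_p/\|Q_p\|$, and its *index* is the number of negative eigenvalues.

We use the basic theorem of Morse theory for manifolds with boundary [13]. As $c$ increases, the homotopy type of $\overline\Omega\cap\{\ell\le c\}$ changes only at floor points. At a floor point of index $k$, a $k$-cell is attached along the descending directions. Thus index 0 creates a component, index 1 may join two components, and higher indices leave the components unchanged. A floor point that joins two components is *merging*.

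**Definition 2.2.** $\Omega$ is **legible** if, for some tilt, $\ell|_{\partial\Omega}$ is Morse with distinct critical values, and any two floor points of the same type are both merging or both non-merging.

Appendix A shows that the domains in cases 2 and 3 of Theorem 1.1 are legible.

## 3 Patrolling with 0 Bits of Memory

**Proposition 3.1.** *For every domain there is $c>0$ such that, for large $\lambda$, no algorithm with 0 bits and $V\le c\lambda$ patrols $\mathcal G$.*

*Proof.* As observed in [3], a memoryless patrol follows a Hamiltonian cycle, because each cell has one successor and can reach all other cells. Cells farther than $V$ from the boundary have the same view, so they make the same step. The steps around a cycle sum to zero, so these cells are at most half of all cells. This is false when $c$ is small and $\lambda$ is large. ∎

## 4 Patrolling with 1 Bit of Memory

**Theorem 4.1.** *Every legible domain of dimension $d\ge3$ is patrollable with 1 bit.*

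Fix a tilt as in Definition 2.2. The construction uses constants that are chosen in the following order, each in terms of the preceding ones:

- $\theta$, $K$ and a number of states $s$, which depend only on the types of the floor points;
- a large spacing $R$;
- a small slope tolerance $r$;
- a large averaging radius $M$ and a large even height $H$;
- $V$, and finally $\lambda_0$.

The next two subsections apply to $d=2$ as well.

### Slots and Tours

A *slot* is a pair consisting of a cell and a value of the bit. A 1-bit algorithm is a local rule that gives each slot a successor at an adjacent cell. Suppose the successor map has only one cycle, and that this cycle meets every cell. Then the algorithm patrols $\mathcal G$, and it visits all cells within $2|\mathcal G|$ steps, since there are $2|\mathcal G|$ slots.

We repeatedly use the following *splicing rule*: if slots on pairwise different cycles have their successors permuted cyclically, those cycles become one.

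A *block* is a closed walk in $\mathcal G$. An edge counts as a block of length two. Each occurrence of a cell in a block *occupies* one slot of that cell, and has the next occurrence as its successor. The *load* of a cell is its number of occurrences in all blocks. Unoccupied slots are *free*.

**Lemma 4.2.** *Suppose a local family of blocks gives every cell load 1 or 2, and the incidence graph between blocks and cells is a forest. Exchange the two successors at every cell that lies on two different blocks. Then the occupied slots form one cycle for each tree of the forest.*

*Proof.* Perform the exchanges one at a time. Each connects two subtrees that were not yet connected, so the splicing rule applies. ∎

We call these cycles *tours*.

### Columns

In the interior, our blocks will be the vertical edges, so that the bit means "up" or "down". Near a steep wall we need edges transversal to the wall. We therefore coat the boundary with layers, one for each horizontal axis, that taper off as the wall turns. The difficulty is to connect the tapering ends without giving any cell load 3.

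Let $D$ be the signed distance from $\partial\Omega_\lambda$, positive inside, and let $\nu=\nabla D$. Within bounded distance of a boundary point, $D$ is affine and $\nu$ is constant, up to errors that vanish as $\lambda\to\infty$.

For $x\in\mathcal G$, let $\psi(x)$ be its distance from $\mathbb Z^d\setminus\mathcal G$. For other lattice points, let $-\psi(x)$ be the distance from $\mathcal G$. Near the boundary, $|\psi-D|\le2\sqrt d$. Let $\varphi(x)$ be the average of $\psi$ over the lattice cube $x+[-M,M]^d$, and put $n_i(x)=\varphi(x+e_i)-\varphi(x)$. This difference telescopes to two opposite faces of the cube. Hence, near the boundary,
$$|\varphi-D|\le3\sqrt d,\qquad |n-\nu|\le\eta,$$
where $\eta=O(1/M)$ is as small as we wish.

Set $\mu=1/(40d^2)$ and $T=100d^2$, and define
$$\delta_i(n)=\max_{j\ne i}\big(|n_j|-|n_i|-10\mu(1+|i-j|)\big),\qquad \rho_i(n)=T\min\{1,\max\{0,-\delta_i(n)/\mu\}\}.$$
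Here $\rho_i$ is the thickness of the $i$th layer. The *layer* of a cell $x$ is the least $i<d$ such that
$$\varphi(x)<-6\sqrt d+\rho_1(n(x))+\dots+\rho_i(n(x)),$$
and it is $d$ if there is no such $i$. Points outside $\mathcal G$ have layer 0. Cells far from the boundary have layer $d$, so layers are local. The thresholds on the right vary by only $O(\eta)$ between nearby points. We obtain three facts.

**(A)** If $\|x'-x\|_1\le5d$ and $\nu\cdot(x'-x)\ge\mu$, then the layer of $x'$ is at least that of $x$. Indeed, $D$ increases, and $\varphi$ increases relative to every threshold.

**(B)** If $j<d$ and $\delta_j(n(x))\le-2\mu$, then $\rho_j=T$ near $x$. Any nearby path from a layer below $j$ to a layer above $j$ then contains at least $T/2$ cells of layer $j$.

**(C)** If $\delta_i(n(x))<0$, then $|\nu_i|\ge1/(2\sqrt d)$. This applies whenever $x$ has layer $i$ with $0<i<d$. We then write $\sigma_i=\operatorname{sign}(\nu_i)e_i$.

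A *column* is a maximal run of layer-$i$ cells in direction $e_i$. For $i<d$ it has bounded length; its end closer to the boundary is its *foot*, and the other end is its *head*. The foot of a vertical column is its lower end. A column of layer $i$ is *strong* if $\delta_i(n)\le-2\mu$ at its foot, and *weak* otherwise.

The *witness* of a weak column is the first index $j$ that attains the maximum in $\delta_i(n)$ at its foot. We extend the column by one edge, beyond its head if $j>i$ and beyond its foot if $j<i$. This edge is its *link*.

**Lemma 4.3.** *A link from layer $i$ enters an end of a column of some layer $l$, with $|\nu_l|\ge|\nu_i|+5\mu$ and $|\nu_l|\ge1/(2\sqrt d)$. Every cell meets at most two column edges and links in total.*

*Proof.* Evaluate $n$ at the foot of the weak column. Weakness means that
$$|n_j|>|n_i|+10\mu(1+|i-j|)-2\mu .$$
Together with the maximality of $j$, this gives $|n_k|-|n_j|\le10\mu|k-j|$ for all $k$. Thus $\delta_j(n)\le-10\mu$. By (A) and (B), the link ends in a layer $l\ne i$ between $i$ and $j$, possibly $j$ itself. Fact (C) applies to $l$.

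Let $k\ne i$ be any layer between $i$ and $j$, possibly $j$, that has a cell nearby. If $k\ne j$, then $\delta_k(n)<\mu$, and so
$$|n_k|>|n_j|-10\mu(1+|j-k|)-\mu>|n_i|+7\mu .$$
The bound $|n_k|>|n_i|+7\mu$ also holds for $k=j$. Hence
$$|\nu_k|\ge|\nu_i|+5\mu. \tag{1}$$

Let the link go from $x$ to $z$. There are two lattice edges at $z$ in direction $\pm e_l$, and the column edges and outgoing link at $z$ are among them. We charge the incoming link to the edge $zz'$, where $z'=z-\sigma_l$ if $i<l$ and $z'=z+\sigma_l$ if $i>l$. It suffices to show that $zz'$ is unused and is charged only once. We treat $i<l$. The other case is the same with the order of the layers reversed.

By (1), $\nu\cdot(x-z')\ge5\mu$, so $z'$ has layer at most $i$ by (A). Hence $zz'$ is not a column edge. If it were the link of the column of $z$, then $i$ would lie between $l$ and the witness of that column. Then (1) would give $|\nu_i|>|\nu_l|$, which is false.

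Finally, two links charged to $zz'$ would come from cells $x,x'$ in different layers, say $i<i'<l$. By (1), $\nu\cdot(x-x')=|\nu_{i'}|-|\nu_i|\ge5\mu$. Now (A) gives $i\ge i'$, a contradiction. ∎

A strong column is a *wall column* if its layer is less than $d$, and a *floor column* otherwise. At the foot of a floor column, $\nu_d>0$ by (A) and (C). By (A)–(C), each parallel line adjacent to a strong column carries exactly one nearby column of the same layer. Such a *neighbor* has at least $T/2$ cells, as does the strong column itself. Their feet differ by at most $L=4d$ in direction $\sigma_i$, because $\nu\cdot(L\sigma_i\pm e_k)\ge1$.

### Drainage

Near the foot of a floor column, $\Omega_\lambda=\{x_d>f(y)\}$. We name the column by its horizontal position $y$, and put $g(y)=\lfloor f(y)\rfloor+1$. Difference quotients of $g$ over $M$ steps give a local estimate $u(y)$ of $\nabla f(y)-a$, whose error we may take to be at most $\eta$. Put $v=u/r$.

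Let $Z$ and $Z^+$ be the sets of floor columns with $|v|\le K$ and $|v|\le2K$, where $K\ge3$. For small $r$, the set $Z^+$ consists of one *patch* around each floor point, and only layer $d$ occurs there. Distances between columns are measured within a patch, in the maximum norm unless stated otherwise. Since $\eta\ll r$, every column within bounded distance of $Z$ lies in $Z^+$.

The irrationality of the tilt breaks symmetry in the patches.

**Lemma 4.4.** *If $r$ is small enough, $Z^+$ has a local coloring with boundedly many colors in which distinct columns within distance $20R$ have different colors.*

*Proof.* Color $y$ by the list of differences $g(y+z)-g(y)$ for $\|z\|_\infty\le20R\Lambda$, where $\Lambda$ is a large integer. Suppose that $y$ and $y+z$ have the same color, with $0<\|z\|_\infty\le20R$. Then $g(y),g(y+z),\dots,g(y+\Lambda z)$ is an arithmetic progression of integers. Therefore $a\cdot z$ is within $1/\Lambda+3Kr|z|$ of an integer. There are finitely many possible $z$, and each $a\cdot z$ is irrational. This is a contradiction for large $\Lambda$ and small $r$. ∎

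Greedy choices whose conflicts have range at most $20R$ can now be made locally, one color at a time. In this way, choose a maximal subset of $Z^+$ with pairwise distances greater than $R$, called the *net*. Net columns with $|v|\le3$ are *ports*. Those with $|v|\le1$ are *roots*.

A *tread* is a maximal run of floor columns in direction $e_1$ with the same value of $g$. For small $r$, each tread meeting $Z^+$ has between 2 and $1+2/|a_1|$ columns. We take $R$ larger than this, so a tread contains at most one port. Its *stem* is that port if there is one, and its first column otherwise. Its *rectangle* consists of the cells of its columns at heights $g+T+1,\dots,g+T+H$.

Every column other than a root receives a *pointer* to another column.

1. A weak column points along its link. If the link enters the top of a vertical column that crosses a rectangle, we regard it as pointing to the stem of that rectangle.
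2. A wall column points to its neighbor in direction $-e_d$.
3. A floor column within Manhattan distance $mR$ of the roots points to a neighbor that is closer to them in that distance.
4. Any other floor column points to its neighbor in direction $-\operatorname{sign}(u_k)e_k$, where $k$ maximizes $|u_k|$.

Ties are broken in a fixed order. In case 4 we have $|u|\ge r/2$, since otherwise a net column within distance $R$ would be a root.

**Lemma 4.5.** *Every path of pointers ends at a root. Along the path, the value of $\ell$ at the feet exceeds its initial value by at most a constant.*

*Proof.* Call pointers of kinds 2 and 4 *slides*. Consider the point where the line of the current column meets the boundary near its foot. A wall slide changes $\ell$ at this point by at most $-1+3\sqrt d\,|a|\le-1/2$. A floor slide lowers it by at least $\gamma=r/(4d)$. So $k$ consecutive slides lower $\ell$ at the foot by at least $\gamma k-C$, for a constant $C$. We may also assume that no pointer raises $\ell$ by more than $C$.

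Call a link a *fall* if it enters a vertical column where $\nu_d<0$. By Lemma 4.3, that column meets the ceiling transversally. So a fall lowers $\ell$ by an amount that tends to infinity with $\lambda$. Every other pointer moves the foot a bounded distance.

Fix $N$ with $\gamma(N-d)\ge2dC+1$, and consider $N$ consecutive pointers, none of kind 3. If they include a fall, they lower $\ell$ by at least 1. Otherwise $\nu$ is almost constant along them. Each link then leads to a layer $i$ with larger $|\nu_i|$, so there are fewer than $d$ links. Again $\ell$ drops by at least 1.

Since $\ell$ is bounded below on $\mathcal G$, the path reaches a root or a pointer of kind 3. It then ends within $mR$ steps. Its greatest rise is at most $C(N+mR)$. ∎

We next turn the pointers between neighbors into blocks. Ignore their orientation, and consider a maximal straight sequence of columns joined by such pointers in direction $e_k$. Let $\sigma$ be the inward direction of these columns. In each column, mark the cell at distance $4kL$ from the foot. Join consecutive marks by one step along $e_k$, followed by steps along $\pm\sigma$. This gives a path $P$.

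The *ribbon* of the sequence is the block that follows $P$, steps by $\sigma$, returns along $P+\sigma$, and steps by $-\sigma$. In each column it covers an interval, visiting the two end cells once and the other cells twice. The intervals of different ribbons are disjoint. They avoid the rectangles and the ends of the columns.

Our blocks are:

- the links and the ribbons;
- a fixed Hamiltonian cycle of each rectangle, which exists because $H$ is even;
- all column edges, except those within a ribbon interval, those within a rectangle, and those entering a rectangle from below outside its stem.

**Lemma 4.6.** *These blocks satisfy Lemma 4.2 and give one tour for each root. Each rectangle lies on the tour of the root to which its stem leads. Its cells outside the top and bottom rows have load 1.*

*Proof.* The loads follow from Lemma 4.3 and the description of ribbons. To see the forest structure, split the vertex representing each ribbon into a path with one vertex per column. Each column, or part of a column above or below a rectangle, now forms a tree. So does each rectangle with its cells.

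Apart from the roots, each of these trees has one outgoing connection. An upper part leads to its rectangle, a rectangle leads to the lower part of its stem, and the remaining trees follow their pointers. There are no other connections, and Lemma 4.5 excludes cycles. Contracting the ribbon paths preserves the forest and its components. ∎

### Recognizing Floor Points

We must now decide which tours to splice. We first let an automaton with more memory do this.

A *crawler* is a finite automaton that moves between neighboring columns of $Z$ and may read any local information. It halts if it tries to leave $Z$. A *configuration* is a column together with a state.

Let $p$ be a floor point of type $A$. We also write $p$ for its image in $\Omega_\lambda$, with horizontal position $y_p$. Put $w=\|Q_p\|(y-y_p)/(\lambda r)$. Taylor's formula gives, on the patch of $p$,
$$v=Aw+o(1),\qquad \ell(y,f(y))-\ell(p)=\frac{\lambda r^2}{2\|Q_p\|}\big(v^{\mathsf T}A^{-1}v+o(1)\big). \tag{2}$$
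The errors become arbitrarily small when we take $r$ small, then $M$ large, and then $\lambda$ large.

Let $\xi_A$ be a unit eigenvector for the least eigenvalue of $A^{-1}$. Define $\Xi(A)$ to be empty if $A$ is positive definite, $\{\xi_A,-\xi_A\}$ if floor points of type $A$ are merging, and $\{\xi_A\}$ otherwise. This is the only place where we use the condition on types in Definition 2.2. Let $S_\xi$ be the set of ports with $|v-2\xi|\le\theta$. By (2), each patch contains roots and members of each $S_\xi$.

**Lemma 4.7.** *For small $\theta$, there are $K$ and $s$, independent of $R$, $r$ and $M$, and an $s$-state crawler with the following properties.*

1. *It halts from every configuration.*
2. *Started in its initial state at a port $y$, it halts at a port $\pi(y)$.*
3. *In a patch of type $A$, the map $\pi$ permutes a set of **active** ports in a single cycle and fixes all other ports. The active ports are the roots, together with one member of $S_\xi$ for each $\xi\in\Xi(A)$.*

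*Proof.* We first construct a crawler, Home, that goes from every port of a patch to the same root. Choose $W$, depending only on the types, so that all roots have $\|w\|_\infty<W-1$.

**Algorithm 1: Home**

```
1  for e = e_1, ..., e_m, e_1 + ... + e_m:
2      store v, rounded to precision θ
3      move along e until v differs from the stored value by at least 1
4      record the difference, rounded to precision θ
5  let A be the type that best fits the records; ŵ denotes A^(-1) v
6  j = m + 1
7  repeat:
8      for k = 1, ..., j-1: step by -e_k while ŵ_k ≥ -W
9      if this column is a root: halt, remembering only A
10     let j be least with ŵ_j ≤ W (halt if there is none); step by e_j
```

By (2), the record for $e$ is $Ae/|Ae|+O(\theta)$. These $m+1$ directions determine the type. The first $m$ determine the columns of $A$ up to positive factors, and the last forces the factors to agree. So line 5 is correct for small $\theta$, and afterwards $|\hat w-w|<1/2$.

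Order the columns lexicographically, with $y_m$ most significant. The columns tested in line 9 increase in this order, and the first precedes every root. A column skipped between two tests has some coordinate with $|w_k|>W-1$, so it is not a root. Thus Home halts at the first root of the patch.

Throughout this run, $|v|$ is bounded in terms of the types, and we choose $K$ above that bound. The number of states then depends only on $\theta$ and the types. Home also halts from every other configuration. Indeed, $Z$ is finite, lines 3 and 8 move monotonically, and the tested columns increase.

The configurations of Home therefore form a forest, in which the parent of a configuration is its successor. The children of a configuration can be listed locally. Hence a crawler can follow the depth-first traversal of a tree, forwards or backwards, by remembering a state of Home and whether it is entering or leaving that configuration.

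The initial configurations at the ports of a patch lie in one tree. Its traversal enters each of them once, which orders the ports. The traversal begins at a halting configuration that records $A$. For $\xi\in\Xi(A)$, declare the first port of $S_\xi$ in this order to be active.

The crawler can test whether a port $y\in S_\xi$ is this first port, and then return to $y$. It walks backwards until it meets another port of $S_\xi$ or reaches the beginning, where it reads $A$ and checks whether $\xi\in\Xi(A)$. It then walks forwards to the next port of $S_\xi$, which is $y$. Doing this for the finitely many vectors $\xi$ of all types decides whether $y$ is active.

The required crawler tests its starting port and halts there if the port is inactive. Otherwise it follows the traversal cyclically, testing each port, and halts at the next active one. For property 1, we also make it halt if this walk wraps around twice, or if the return walk of a test reaches the end of the traversal. Neither happens in a run from a port in the initial state. ∎

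### Simulating the Crawler

The free slots in the rectangles fill a slab above each patch. We lay out the transitions of the crawler in this slab as wires. For a port $y$, its *gate* is the cell of column $y$ at height $g(y)+T+H/2$.

**Lemma 4.8.** *Let $R$ and $H$ be large enough. There is a local way to assign successors to the free slots, and new successors to the occupied slots of the gates, such that:*

1. *From the occupied slot of the gate of $y$, the agent moves through free slots to the former successor of the gate of $\pi(y)$.*
2. *From every free slot, the agent eventually reaches an occupied slot.*

*Proof.* The *fence* consists of the columns of $Z$ at distance exactly $2R$ from some net column. Every column of $Z$ is within $R$ of the net. So the crawler cannot move farther than $3R$ without stepping onto the fence.

Create a node for each configuration on the fence, and nodes $\mathrm{out}(y)$ and $\mathrm{in}(y)$ for each port $y$. The node $\mathrm{out}(y)$ represents the initial configuration at $y$. Give each fence node and each out-node an arrow to the next fence configuration in its run. If there is none and the run halts at a port $y'$, direct the arrow to $\mathrm{in}(y')$. Otherwise give it no arrow. The arrows form no cycle, by Lemma 4.7.

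Assign each node a column, called its *post*. The posts of $\mathrm{in}(y)$ and $\mathrm{out}(y)$ are $y$ and $y+e_1$. For each fence node, greedily choose a post within distance $R$ of its column, and at distance at least 4 from all other posts. There are $(2R+1)^m$ candidates. Only $O(sR^{m-1})$ nodes compete for them, and each excludes at most $7^m$. So the choice is possible for large $R$.

Since $m\ge2$, a path in $\mathbb Z^m$ can go around each isolated post, and around the adjacent pair of posts at each port. Each arrow can therefore be drawn as a path between its two posts that avoids all other posts and stays within $5R$ of its node's column. Lift this path to a horizontal *wire* in the slab. Choose the heights greedily, so that wires whose nodes are within $10R$ have different heights. For large $H$, all wires fit strictly between the top and bottom rows of the rectangles. These choices are local by Lemma 4.4.

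On the post of a node with an arrow, the free slots between the top and bottom rows lead vertically to that node's wire. The free slots of the wire lead along it to the next post. On the post of $\mathrm{in}(y)$, they lead to the free slot of the gate of $y$, which receives the gate's former successor. The occupied slot of the gate now steps by $e_1$, to a free slot on the post of $\mathrm{out}(y)$. Every remaining free slot of $\mathcal G$ copies the successor of the occupied slot at its cell.

The agent thus follows the arrows, and both claims follow. ∎

### Joining the Tours

*Proof of Theorem 4.1.* By Lemma 4.8, it suffices to show that permuting the successors of the gates by $\pi$ merges all tours into one.

Let $p$ be a floor point of positive index and type $A$. Let $-\beta<0$ be the least eigenvalue of $A^{-1}$. Call the active ports of its patch that are not roots its *outlets*. The quantity $v^{\mathsf T}A^{-1}v$ is at least $-\beta$ at the roots. For small $\theta$, it is below $-3\beta$ at the outlets. By (2), an outlet is lower than $p$, and lower than all roots of $p$, by an amount proportional to $\lambda$.

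Follow the pointers from an outlet. The links and ribbons give a lattice path through the successive feet, and adjacent cells can be joined inside $\Omega_\lambda$ by curves of bounded length. By Lemma 4.5, we obtain a curve in $\Omega_\lambda\cap\{\ell<\ell(p)\}$ that ends at a root of some floor point $p'\ne p$. We take $r$ so small that $\ell$ varies on each patch by much less than the gaps between critical values. Then $\ell(p')<\ell(p)$, and $p'$ lies in the same component of $\overline{\Omega_\lambda}\cap\{\ell<\ell(p)\}$ as the outlet.

By (2), the outlets lie in descending directions from $p$. If $p$ is merging, its two outlets lie in the two components that it joins. Otherwise its single outlet lies in the component to which its cell is attached.

Now perform the splices patch by patch, in increasing order of height. We maintain two properties:

- Two roots of processed floor points share a tour exactly when those floor points lie in the same component of the current sublevel set.
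- The tours of all other roots are untouched.

When we reach $p$, its roots lie on distinct untouched tours. Its outlets lie on the tours of the components just described, which are distinct if there are two. So the active ports lie on pairwise different tours, and the splicing rule merges these tours. Both properties persist. They also persist at index 0, where only the roots of the new component are spliced.

At the end, the sublevel set is connected, so one tour remains. It meets every cell, and every slot leads to it. ∎

## 5 Patrolling Planar Domains with 1 Bit of Memory

In the plane, the type of a floor point is only a sign, and wires cannot go around posts. We use a different splicing scheme, whose wires do not cross.

**Theorem 5.1.** *Every planar domain is patrollable with 1 bit.*

Choose a tilt such that $\ell|_{\partial\Omega}$ is Morse and the vertical lines through its critical points are transversal to $\partial\Omega$. Almost every tilt works. This follows from Sard's theorem, since the abscissa of a nondegenerate critical point is a local diffeomorphism as a function of $a$. Let $J$ be one more than the number of critical points. We take $K=3$, and take $R$ and $H$ large in terms of $J$ and $a$.

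### Turns and Partners

Define $u$, $v$, patches, treads and the net as before, now around the critical points on ceilings as well as those on floors. Give each position on a floor or in a ceiling patch a *slope sign*. If $|v|\ge1$, it is the sign of $u$. Otherwise it is the sign of $u$ at the last net position in or to the left of the current tread, with 0 counted as positive. The two prescriptions agree where they meet.

The slope sign changes only between treads, at places at least $3R/4$ apart. We call these places *turns*. They cut the boundary into *arcs*. Orient the boundary with $\Omega_\lambda$ on its left. The arcs are alternately ascending and descending, as judged by $\ell$ outside the patches and by the slope sign inside them. Each arc thus has a lower end. Rounding may create many turns in one patch, and we treat them all alike.

A minimum on a floor is a *pit*, and a maximum on a ceiling is a *dome*. These have *charge* $+1$. A maximum on a floor is a *hilltop*, and a minimum on a ceiling is a *drip*. These have charge $-1$.

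Number successive arcs by integers that change by the charge at each turn and are even on descending arcs. Measure angles counterclockwise from $-\nabla\ell$. Checking the four kinds of turn gives:

**(D)** The tangent angle has a continuous determination that lies within $2\pi/3$ of $k\pi$ on an arc numbered $k$.

A simple closed curve has total turning $\pm2\pi$. So the total charge is $2$ on the outer boundary and $-2$ around each hole.

Start at a pit and add up the charges, including its own, going around as often as necessary. If the sum reaches 0, the turn where this first happens is the pit's *partner*. By parity it is a hilltop. As with matching parentheses, different pits have different partners.

Every pit on a hole has a partner. On the outer boundary, the pits without partners are the last passages from $k$ to $k+1$, for even $k$. The numbering grows by 2 per circuit, so there is exactly one such pit.

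Charges alternate within a patch, so a sum over part of one circuit has absolute value at most $J$. On a hole, every sum of consecutive charges is therefore at most $J$. On the outer boundary, every such sum is at least $-J$. In both cases, the running sum between a pit and its partner never exceeds $J$.

### The Blocks

Keep the columns, links and wall pointers of Section 4. Each floor column points downhill according to its slope sign. At a pit, two columns point at each other. Delete one of these pointers, which makes one column a root. Form ribbons as before.

Build rectangles only on the treads within $R/4$ of a turn. On a ceiling, they lie at depths $T+1,\dots,T+H$ below it. Each rectangle keeps just one column edge from below, in its first column, which serves as its stem. The rectangles of one turn form its *box*.

For $1\le j\le6J$, take the union of the unit squares centered at the cells with $\varphi\ge2T+100j$. Translate its boundary by $(1/2,1/2)$ to obtain a lattice contour $\Gamma_j$. Locally, $\varphi$ is monotone along an axis. So $\Gamma_j$ consists of one simple closed curve along each boundary component, and different contours are disjoint.

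Along each arc, cut the contours where they reach the vertical lines just outside the two boxes. Join the pieces of $\Gamma_{2i-1}$ and $\Gamma_{2i}$ by vertical segments on these lines. This gives $3J$ disjoint simple *loops* per arc, which we add as blocks.

Delete each column edge whose upper end lies on a loop. All loads remain 1 or 2, and every cell directly below a loop cell has load 1. Finally, at the lower end of the arc, attach each loop to the box by a horizontal edge from the middle of its closing segment.

A piece of a vertical column that stands on a loop or rectangle points to it. A loop points to the rectangle to which it is attached, and a rectangle points down its stem. The lowest piece of a column keeps the column's pointer. Links point to the pieces they enter.

Follow these pointers from a column whose foot is on an arc $\alpha$. In a floor patch they move towards the lower end of $\alpha$. Outside the patches they descend along $\alpha$, by the proof of Lemma 4.5, unless a link enters the top of a vertical column. In that case the piece entered stands on a loop of $\alpha$. So the pointers reach the box at the lower end of $\alpha$.

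If that end is a pit, they continue to its root. If it is a drip, they fall along the stem of the outermost rectangle on the side of $\alpha$. By transversality, they land on a loop or rectangle of the arc directly below that stem.

Define $\operatorname{next}(\alpha)$ to be this landing arc if the lower end of $\alpha$ is a drip. If the lower end is a pit with a partner, let $\operatorname{next}(\alpha)$ be the arc following the partner.

**Lemma 5.2.** *The map $\operatorname{next}$ has no cycle.*

*Proof.* Given a cycle of distinct arcs, we draw a closed curve. Let *track* $k$ run at distance $\varepsilon/(k+1)$ from the boundary, for a tiny $\varepsilon$. On each arc of the cycle, follow track 0 towards the lower end. At a drip, fall along the stem to track 0 of the next arc.

At a pit, enter track 1 of the following arc in the forward direction. If we arrived backwards, do this by a U-turn towards the wall. Then move forward, changing track by the charge at each turn, until we return to track 0 at the partner.

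This curve is simple. Each arc's track 0 is used at most once. A portion on a positive track determines the pit it came from, and each pit is used at most once. All forward tracks shift equally at a turn, so they keep their order. The falls are disjoint vertical chords that stay outside the tracks.

By (D), the tangent angle can be taken within $2\pi/3$ of $k\pi$ on track $k$, and close to 0 on falls. This choice is consistent at every transition, including the U-turns, where the angle runs from about $-\pi/2$ to about $\pi/2$. So the total turning is 0, which is impossible for a simple closed curve. ∎

In particular, the pointers have no cycle. As in Lemma 4.6, the blocks give one tour for each pit.

### The Wires

*Proof of Theorem 5.1.* On each arc, translate the pieces of $\Gamma_2,\Gamma_4,\dots,\Gamma_{6J}$ by $-e_2$. All their cells have a free slot. Use them as wires, named in order of depth
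$$F_1,B_1,F'_1,\ \dots,\ F_J,B_J,F'_J .$$
The $B$-wires run backwards and the others run forwards. Put a gate in the box of each pit. Also put a gate in the box of each hilltop, on the side of the following arc. As before, the occupied slot of a gate starts a wire, and its free slot resumes the tour.

In the box of a turn of charge $c$, connect the three wires of index $k$ on the earlier arc to the corresponding wires of index $k+c$ on the later arc, whenever both indices exist. Connect the remaining wires as in Table 1. Wires without a continuation, and all unused free slots, rejoin the tour at their current cell.

**Table 1.** The remaining connections in a box.

| Turn | Wires of the earlier arc | Wires of the later arc |
|---|---|---|
| pit | $F_J\to B_J$ | gate $\to F_1$; $B_1\to$ gate |
| dome | $F_J\to B_J$ | none |
| hilltop | $F_1,F'_1\to$ gate; gate $\to B_1$ | $B_J\to F'_J$ |
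| drip | none | $B_J\to F'_J$ |

These connections do not cross. The through wires keep their order, and the other connections involve only adjacent wires of the first or last triple. They fit in the free slots of the box when $R$ and $H$ are large: run the wires parallel to the boundary, and change their depths one at a time.

No wire runs forever, since each boundary curve has nonzero total charge. Changes of direction occur only in the order $F,B,F'$. Hence every free slot leads to an occupied slot.

The index of a wire leaving a pit is the running sum of charges. So the agent travels on $F$-wires from a pit to its partner, and on $B$-wires from the partner back to the pit. From an unmatched pit or hilltop, the index overflows, and the agent retraces its route to its own gate. The net effect is to exchange the successors of the gates of each pit and its partner.

Each exchange connects the tour of a pit to the tour into which the arc after its partner drains. By Lemma 5.2, these connections form a tree, rooted at the only pit without a partner. The splicing rule leaves a single tour. ∎

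Proposition 3.1, Theorems 4.1 and 5.1, and Proposition A.1 together prove Theorem 1.1.

## 6 Discussion

One bit of memory suffices for every smooth planar shape, and for analytic and generic smooth shapes in all higher dimensions, once the lattice is fine enough. Tunnels and cavities affect the algorithm and its sensing range, but not the number of bits. The same shapes can also be patrolled with sensing range 1 and memory independent of the scale (Appendix B).

Two questions remain open. First, for $d\ge3$ we have not covered all smooth domains. A domain assembled from exact copies of one piece may have a merging and a non-merging saddle with identical surroundings, and our crawler cannot tell them apart. An arbitrarily small perturbation removes this obstacle, but we do not know whether one is necessary. Second, our sensing range is large and depends on the shape. It would be interesting to know how it must grow with the geometry or topology of $\Omega$.

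## A Appendix – Legible Domains

**Proposition A.1.** *Let $d\ge3$.*

1. *The legible domains contain a set that is open in the $C^2$ topology and dense in the $C^\infty$ topology.*
2. *Every domain with real-analytic boundary is legible.*

*Proof of (1).* Consider the domains for which, for some tilt, $\ell|_{\partial\Omega}$ is Morse with distinct critical values and the floor points have distinct types. These domains are legible, and the conditions are $C^2$-open.

Given any domain, Sard's theorem provides a tilt for which $\ell|_{\partial\Omega}$ is Morse. Near each critical point, add to the graph of the boundary a small constant and a small quadratic form centered at that point, multiplied by a cutoff function. This creates no new critical points. It can make the critical values distinct and, since $m\ge2$, the types distinct. ∎

For (2), we first show that merging depends on only one boundary component.

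**Lemma A.2.** *Let $p$ be a floor point of index 1 on the boundary component $\Sigma$, and let $X=\{\ell<\ell(p)\}\subset\mathbb R^d$. Let $q^+,q^-\in\Omega\cap X$ be close to $p$, on its two descending sides. Then $p$ is merging if and only if $\Sigma$ separates $q^+$ from $q^-$ in $X$.*

*Proof.* By definition, $p$ is merging exactly when $\partial\Omega$ separates these points in $X$. The other boundary components miss the segment $q^+q^-$, so none of them separates the points. If two disjoint closed subsets of $X$ each fail to separate two points, so does their union. This follows from the Mayer–Vietoris sequence of their complements, since $H_1(X)=0$. Apply it to the finitely many components of $\partial\Omega$. ∎

*Proof of Proposition A.1(2).* By Sard's theorem and compactness, there is an open ball $U$ of vectors $a$, with $|a|\le1/(10d)$, for which $\ell|_{\partial\Omega}$ is Morse. After shrinking $U$, the critical points are analytic functions
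$$p_i(a)=\big(y_i(a),f_i(y_i(a))\big),\qquad \nabla f_i(y_i(a))=a .$$
The derivative of $y_i$ is $Q_i^{-1}$, where $Q_i(a)$ is the Hessian of $f_i$ at $y_i(a)$.

The critical value $f_i(y_i)-a\cdot y_i$ has gradient $-y_i$ as a function of $a$. If two critical values agreed throughout $U$, the two critical points would therefore coincide. By analyticity, the critical values are distinct outside a null set.

For each pair $i,j$, the set where $Q_i$ and $Q_j$ are proportional is analytic, so it is either null or all of $U$. Choose a tilt in $U$ outside all these null sets.

Suppose that floor points $p_i$ and $p_j$ have the same type for this tilt. Then $Q_i=\kappa Q_j$ throughout $U$, for a positive function $\kappa$. The map $\Phi=y_j\circ y_i^{-1}$ has derivative $\kappa I$. So each coordinate of $\Phi$ depends locally only on the corresponding variable, and has derivative $\kappa$. Since $m\ge2$, the function $\kappa$ is constant.

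Thus $\Phi(y)=\kappa y+b$. From $\nabla f_j(\Phi(y))=\nabla f_i(y)$ we get $f_j(\Phi(y))=\kappa f_i(y)+b'$. The map $x\mapsto\kappa x+(b,b')$ therefore takes a piece of the boundary around $p_i$ onto a piece around $p_j$.

Two compact connected analytic hypersurfaces that share an open piece coincide. So this map takes the whole boundary component of $p_i$ onto that of $p_j$. It preserves the order of heights, and it takes the side above $p_i$ to the side above $p_j$. The two points have the same index. If that index is not 1, neither is merging. If it is 1, Lemma A.2 shows that both are merging or neither is. ∎

## B Appendix – Sensing Range 1

**Corollary B.1.** *For each domain in Theorem 1.1, a single finite automaton with sensing range 1 patrols $\mathcal G$ for all large $\lambda$ and all $t$.*

*Proof.* Any two cells within distance $V$ are joined by a path of bounded length in $\mathcal G$. Near the boundary, move both along the axis direction closest to $\nu$ until they have depth greater than $V$, and join them there.

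A finite automaton can therefore reconstruct the view of range $V$ by trying all walks of that length and backtracking. It then makes one step of the 1-bit algorithm and repeats. It restarts the reconstruction if its memory ever prescribes an impossible step. From an arbitrary memory state, only the first round can be incorrect, and Theorem 1.1 applies from wherever that round ends. ∎
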